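\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\barR}{\bar{\mathcal{R}}}
\newcommand{\barx}{\bar{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimax Convergence Rate of the Multiplicative Gradient Method\\ over Matrix-Dependent Starting Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative gradient (MG) method maximizes $\sum_{j=1}^m p_j\ln (Ax)_j$ over the unit simplex in $\bbR^n$, where $A$ is a nonnegative matrix. Zhao showed that, from the uniform starting point, its objective gap after $t$ iterations is at most $\ln(n)/(t+1)$. We determine how much can be gained from a starting point that depends arbitrarily on $A$ and $t$, but not on the weights $p$. For all $m\ge 12$, $n\ge 2$ and $t\ge 0$, the best worst-case gap is within an absolute constant factor of
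\[
\frac{1}{t+1}\,\ln\min\left\{n,\ \binom{m+t}{t+1}\right\},
\]
for the last iterate as well as for the averaged one. A D-optimal design on the columns of $A$ attains this rate. If in addition $n\to\infty$ and $\ln n=o\big(\ln\binom{m+t}{t+1}\big)$, then no such starting point improves even the leading constant in Zhao's bound. For fixed $m\ge2$ and unrestricted $n$, the best worst-case gap of the averaged iterate is asymptotic to $(m-1)\ln(t)/(2t)$. Our results show that the regime $\ln n=O(m)$, in which the iteration bound of the MG method matches or beats that of the Frank-Wolfe method at all small accuracies, cannot be enlarged by such a choice of starting point.
\end{abstract}

\section{Introduction}

This paper concerns the PET-type problem
\begin{equation}
f^*:=\max_{x\in\Delta_n}\ \Big\{f(x):=\textstyle\sum_{j=1}^m p_j\ln(a_j^\top x)\Big\}. \tag{P}\label{eq:P}
\end{equation}
Here $\Delta_n:=\{x\in\bbR^n_+:\one^\top x=1\}$, and $\one$ is the vector of ones. The data consist of a weight vector $p\in\Delta_m$ and a matrix $A\in\bbR_+^{m\times n}$ with nonzero rows $a_1^\top,\ldots,a_m^\top$ and with columns $A_1,\ldots,A_n$. Terms with $p_j=0$ are omitted from $f$. We write $\delta(x):=f^*-f(x)$ for the objective gap and $e_i$ for the $i$-th coordinate vector.

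\subsection{Applications}

In several applications of~\eqref{eq:P}, one matrix $A$ is used with many weight vectors. In positron emission tomography (PET)~\cite{SV82}, $A$ describes the scanner and $p$ holds the normalized counts of one scan. In the estimation of mixture proportions on a finite sample space~\cite{VL93}, the columns of $A$ are the candidate distributions and $p$ is the empirical distribution. In rate-distortion computations~\cite{Blahut72}, $A$ is determined by the distortion measure and the slope, and $p$ is the source. In log-optimal investment~\cite{Cover84}, $A$ lists the returns in each scenario and $p$ is the investor's belief. In all of these settings it is reasonable to preprocess $A$ before $p$ is known.

\subsection{The Multiplicative Gradient (MG) Method}

Call $x^0\in\Delta_n$ \emph{admissible} if $Ax^0>0$. Every positive $x^0\in\Delta_n$ is admissible. From an admissible point, the MG method iterates
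\begin{equation}
x_i^{t+1}:=x_i^t\,\nabla_i f(x^t),\qquad \nabla_i f(x)=\sum_{j=1}^m p_j\frac{a_{ji}}{a_j^\top x},\qquad i\in[n]. \label{eq:MG}
\end{equation}
Since $\nabla f(x)^\top x=1$, the iterates stay in $\Delta_n$. They also satisfy $a_j^\top x^t>0$ whenever $p_j>0$, because a coordinate $i$ with $p_ja_{ji}>0$ is always multiplied by a positive number. Throughout, we put
\[
T:=t+1\qquad\mbox{and}\qquad \barx^t:=\frac1T\sum_{s=0}^{t}x^s .
\]
Superscripts on $x$ and on $y=Ax$ are iteration indices. Cover~\cite[Theorem~1]{Cover84} proved that $\delta(x^{s+1})\le\delta(x^s)$ for all $s$. (If $x^0$ has zero entries, apply his result on the support of $x^0$.) Together with the convexity of $\delta$, this gives
\begin{equation}
\max\{\delta(x^t),\,\delta(\barx^t)\}\le\frac1T\sum_{s=0}^t\delta(x^s). \label{eq:avg}
\end{equation}

\subsection{Motivation}

Zhao~\cite{Zhao21} bounded both gaps in~\eqref{eq:avg} by $D_{\rm KL}(x^*,x^0)/T$, where $x^*$ is an optimal solution and $D_{\rm KL}$ is the Kullback-Leibler divergence. He deduced the bound $\ln(1/\min_i x_i^0)/T$, and observed that the uniform point $\one/n$ minimizes it, with value $\ln(n)/T$. He then compared the resulting $O(\ln(n)/\varepsilon)$ iterations with the essentially $O(m/\varepsilon)$ iterations of the Frank-Wolfe method for logarithmically-homogeneous barriers (FW-LHB)~\cite{ZF}. The comparison favors the MG method when $n$ is at most exponential in $m$.

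The uniform point optimizes an upper bound that ignores $A$. When there are many columns in $\bbR^m$, most of them are nearly redundant, so a starting point adapted to $A$ might remove the factor $\ln n$, and the restriction on $n$ with it. A starting point that also depended freely on $p$ could simply be $x^*$. We therefore study the non-ergodic and ergodic minimax gaps
\begin{equation}
\calR_t(m,n):=\sup_A\ \inf_{x^0}\ \sup_p\ \delta(x^t),\qquad
\barR_t(m,n):=\sup_A\ \inf_{x^0}\ \sup_p\ \delta(\barx^t), \label{eq:minimax}
\end{equation}
where $A$ has at most $m$ rows and at most $n$ columns, and $x^0$ is admissible.

To our knowledge, the orders of these quantities have not been determined. The recursion behind Zhao's bound goes back to Csisz\'ar and Tusn\'ady~\cite{CT84} and Iusem~\cite{Iusem92}. The bound has since been derived from mirror descent~\cite{AKL22,CL26} and extended to symmetric cones~\cite{Zhao22}, and for~\eqref{eq:P} the data-independent guarantee in these works remains $\ln(n)/T$. Chizat~\cite{Chizat22} obtained $O(\ln(t)/t)$ rates for entropic methods on measures over a manifold, under regularity assumptions that enter the constants. As for lower bounds, Aguirre and Ostrovskii~\cite{AO26} proved an $\Omega(1/t)$ oracle bound for entropy-smooth functions, which form a different class. Li et al.~\cite{Li26} gave a D-optimal design instance on which the averaged multiplicative iterates from the uniform point have duality gap $\Theta(1/t)$. Neither result addresses the choice of starting point in~\eqref{eq:MG}.

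\subsection{Contributions}

Define
\begin{equation}
B:=\binom{m+T-1}{T}\qquad\mbox{and}\qquad \Lambda:=\ln\min\{n,B\}. \label{eq:Lambda}
\end{equation}
For $m\ge2$, the number $\ln B$ has order $T\ln(1+m/T)$ if $T\le m$, and order $m\ln(1+T/m)$ if $T\ge m$. We prove the following results, in which the starting point never depends on $p$.

\begin{enumerate}[label=\roman*)]
\item We bound the sum of the first $T$ gaps by a quantity $\ln\kappa_T(A,x^0)$ that is never larger than $\ln(1/\min_ix_i^0)$. If the entries in each row of $A$ are within a factor $R$ of one another, then for \emph{every} starting point some $p$ attains this bound up to the factor $4R$. For any $A$, a D-optimal design achieves $\ln\kappa_T\le\Lambda$ (Section~\ref{sec:upper}).
\item For all $m\ge12$, $n\ge2$ and $t\ge0$, both minimax gaps are $\Theta(\Lambda/T)$. If moreover $n\to\infty$ and $\ln n=o(\ln B)$, both are $(1-o(1))\ln(n)/T$ (Section~\ref{sec:lower}). This is our main result.
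\item For fixed $m\ge2$, we determine $T\barR_t(m,n)$ up to an additive $O(\ln\ln T)$, uniformly in $n$. Its value is $\min\{\ln n,\frac{m-1}{2}\ln T\}$ (Section~\ref{sec:sharp}).
\item For $m\ge12$, $n\ge128$ and small $\varepsilon$, the MG method with the best starting point needs $\Theta(\min\{\ln n,\,m\ln(1/\varepsilon)\}/\varepsilon)$ iterations in the worst case, even if all weights are at least $1/(2m)$. This is $O(m/\varepsilon)$ uniformly in $\varepsilon$ if and only if $\ln n=O(m)$ (Section~\ref{sec:comp}).
\end{enumerate}

\section{Convergence Rate Analysis for a General Starting Point}\label{sec:upper}

For $w\in\bbR^m_+$, let $h(w):=\max_{i\in[n]}w^\top A_i$. For an admissible $x^0$, define
\begin{equation}
\kappa_T(A,x^0):=\max_{w\in\bbR^m_+\setminus\{0\}}\ \frac{h(w)^T}{\sum_{i=1}^n x_i^0\,(w^\top A_i)^T}. \label{eq:kappa}
\end{equation}
The maximum exists because the ratio is continuous and invariant under scaling of $w$. Conversely, if the ratio is bounded for some $x^0\in\Delta_n$, then the choices $w=e_j$ show that $x^0$ is admissible. Three properties follow directly from the definition:
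\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} $\kappa_T(A,x^0)\le 1/\min_i x_i^0$;
\item\label{K2} $\kappa_T(A,x^0)$ is non-decreasing in $T$;
\item\label{K3} if $\pi$ is admissible and $x^0\ge\nu\pi$ with $\nu>0$, then $\kappa_T(A,x^0)\le\kappa_T(A,\pi)/\nu$.
\end{enumerate}
Our first theorem relates $\kappa_T$ to the behavior of the MG method on a given matrix.

\begin{theorem}\label{thm:kappa}
Fix $A$, an admissible $x^0$ and $t\ge0$.
\begin{enumerate}[label=(\roman*)]
\item\label{item:ub} For every $p\in\Delta_m$, we have $\sum_{s=0}^t\delta(x^s)\le\ln\kappa_T(A,x^0)$. In particular, $\delta(x^t)$ and $\delta(\barx^t)$ are at most $\ln\kappa_T(A,x^0)/T$.
\item\label{item:lb} If $0<a_{ji}\le R\,a_{ji'}$ for all $j,i,i'$, then some $p\in\Delta_m$ satisfies $\sum_{s=0}^t\delta(x^s)\ge\ln\kappa_T(A,x^0)/(4R)$.
\end{enumerate}
\end{theorem}

We postpone the proof and first use part~\ref{item:ub} to choose a starting point. For $k\ge1$, let $V_k\subseteq\bbR^n$ be the space of vectors $(P(A_1),\ldots,P(A_n))$, where $P$ is a homogeneous polynomial of degree $k$ in $m$ variables. Its dimension $H_A(k)$ satisfies
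\begin{equation}
1\le H_A(k)\le\min\left\{n,\ \binom{m+k-1}{k}\right\}. \label{eq:hilbert}
\end{equation}

\begin{corollary}\label{cor:design}
Let $A\in\bbR_+^{m\times n}$ have nonzero rows.
\begin{enumerate}[label=(\roman*)]
\item For every $t\ge0$ there is an admissible $x^0$ such that, for all $p\in\Delta_m$,
\[
\max\{\delta(x^t),\,\delta(\barx^t)\}\le\frac{\ln H_A(\lceil T/2\rceil)}{T}\le\frac{\Lambda}{T}.
\]
\item If $m,n\ge2$, there is a single positive $x^0$ such that both gaps are at most $3\Lambda/T$ for all $p\in\Delta_m$ and all $t\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $k$, let $H:=H_A(k)$, and choose $\phi_1,\ldots,\phi_n\in\bbR^H$ with $V_k=\{(\phi_i^\top u)_{i=1}^n:u\in\bbR^H\}$. Let $\pi^{(k)}$ be a D-optimal design, that is, a maximizer of $\det M(\pi)$ over $\Delta_n$, where $M(\pi):=\sum_i\pi_i\phi_i\phi_i^\top$. The Kiefer-Wolfowitz theorem~\cite{KW60} states that $\phi_i^\top M(\pi^{(k)})^{-1}\phi_i\le H$ for all $i$. By the Cauchy-Schwarz inequality,
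\[
\max_i v_i^2\le H\sum_{i=1}^n\pi^{(k)}_iv_i^2,\qquad\forall\,v\in V_k .
\]
Taking $v_i=(w^\top A_i)^k$ shows that $\pi^{(k)}$ is admissible and $\kappa_{2k}(A,\pi^{(k)})\le H$. Now let $k=\lceil T/2\rceil\le T$. Part (i) follows from~\ref{K2}, \eqref{eq:hilbert} and Theorem~\ref{thm:kappa}\ref{item:ub}.

For part (ii), take $x^0:=\one/(2n)+\sum_{k\ge1}\pi^{(k)}/(2k(k+1))$. With $k=\lceil T/2\rceil$ we have $2k(k+1)\le(T+1)^2\le B^2$. Hence \ref{K1}--\ref{K3} give $\kappa_T(A,x^0)\le\min\{2n,B^3\}\le\rme^{3\Lambda}$.
\end{proof}

\begin{remark}
The number $H_A(k)$ can be far smaller than the bound in~\eqref{eq:hilbert}. For a mixture of binomial distributions with $m-1$ trials, each entry of a column is a polynomial of degree $m-1$ in the success probability. Thus $H_A(k)\le(m-1)k+1$, and the gap is at most $\ln(mT)/T$ on every grid of success probabilities, however fine or irregular.
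\end{remark}

The proof of Theorem~\ref{thm:kappa}\ref{item:lb} rests on the next lemma, which we use again in Section~\ref{sec:sharp}. Let $\psi(r):=r-1-\ln r$. From $\psi(r)=\int_1^r(u-1)u^{-1}\,du$ and $\ln r\ge1-1/r$, we obtain
\begin{equation}
\frac{(r-1)^2}{2\max\{1,r\}}\le\psi(r)\le\frac{(r-1)^2}{r},\qquad\forall\,r>0. \label{eq:psi}
\end{equation}

\begin{lemma}\label{lem:converse}
Suppose that $0<a_{ji}\le R\,a_{ji'}$ for all $j,i,i'$. Let $w\in\bbR^m_+$ and $i_*\in[n]$ satisfy $h(w)=w^\top A_{i_*}=1$. Put $y^*:=A_{i_*}$, $p_j:=w_jy^*_j$ and $b_i:=w^\top A_i$, and define
\[
\ell(x):=\sum_{i=1}^nx_i(1-b_i),\qquad \Psi(x):=\sum_{j=1}^mp_j\,\psi\big(a_j^\top x/y_j^*\big).
\]
Then $p\in\Delta_m$, the functions $\ell$ and $\Psi$ are nonnegative on $\Delta_n$, and $\delta=\ell+\Psi$. Moreover, from any $x^0\in\Delta_n$,
\begin{equation}
-\ln\sum_{i=1}^nx_i^0\,(b_i)^T\le\sum_{s=0}^t\Big[\ell(x^s)+3R\,\Psi(x^s)+(R-1)\,\ell(x^T)+R\,\Psi(x^T)\Big]. \label{eq:converse}
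\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_jp_j=w^\top y^*=1$ and $b_i=\sum_jp_ja_{ji}/y_j^*\in[1/R,1]$. Hence $\ell\ge0$, and $\Psi\ge0$ by~\eqref{eq:psi}. Since $\ell(x)=1-\sum_jp_j\,a_j^\top x/y_j^*$, we get
\[
f(e_{i_*})-f(x)=-\sum_jp_j\ln(a_j^\top x/y_j^*)=\ell(x)+\Psi(x)\ge0 .
\]
So $e_{i_*}$ is optimal and $\delta=\ell+\Psi$.

By~\eqref{eq:MG}, $\sum_ix_i^0(b_i)^T=\sum_ix_i^T\prod_{s=0}^t\big(b_i/\nabla_if(x^s)\big)$. Jensen's inequality with weights $x^T$ gives
\begin{equation}
-\ln\sum_ix_i^0\,(b_i)^T\le\sum_{s=0}^t\Big[\sum_ix_i^T\ln\nabla_if(x^s)-\sum_ix_i^T\ln b_i\Big]. \label{eq:jensen}
\end{equation}
As $-\ln b_i\le(1-b_i)/b_i\le R(1-b_i)$, we have $-\sum_ix_i^T\ln b_i\le R\,\ell(x^T)$. For the other sum, fix $s$ and let $u_j:=a_j^\top x^T/y_j^*$ and $v_j:=a_j^\top x^s/y_j^*$. Since $\ln z\le z-1$,
\[
\sum_ix_i^T\ln\nabla_if(x^s)\le\nabla f(x^s)^\top x^T-1=\sum_jp_j\,(u_j/v_j-1).
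\]
The assumption on $A$ gives $\max\{1,u_j,v_j\}\le Rv_j$. Using this and the first inequality in~\eqref{eq:psi}, we find
\begin{align*}
\frac{u_j}{v_j}-1&=u_j-v_j+\frac{(u_j-1)(1-v_j)+(1-v_j)^2}{v_j}\\
&\le u_j-v_j+\frac{(u_j-1)^2+3(v_j-1)^2}{2v_j}\ \le\ u_j-v_j+R\,\psi(u_j)+3R\,\psi(v_j).
\end{align*}
The average of the right-hand side with weights $p$ is $\ell(x^s)-\ell(x^T)+R\,\Psi(x^T)+3R\,\Psi(x^s)$. Substituting both estimates into~\eqref{eq:jensen} yields~\eqref{eq:converse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
For part~\ref{item:ub}, let $J:=\{j:p_j>0\}$. For $j\in J$, put $\tilde y_j:=\prod_{s=0}^t(a_j^\top x^s)^{1/T}$ and $w_j:=p_j/\tilde y_j$. For $j\notin J$, put $w_j:=0$. H\"older's inequality gives
\[
w^\top A_i=\sum_{j\in J}\ \prod_{s=0}^t\Big(\frac{p_ja_{ji}}{a_j^\top x^s}\Big)^{1/T}\le\ \prod_{s=0}^t\nabla_if(x^s)^{1/T}.
\]
By~\eqref{eq:MG}, it follows that $\sum_ix_i^0(w^\top A_i)^T\le\sum_ix_i^T=1$, and hence $h(w)^T\le\kappa_T(A,x^0)$. If $x^*$ is optimal, the concavity of the logarithm gives
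\[
\frac1T\sum_{s=0}^t\delta(x^s)=\sum_{j\in J}p_j\ln\frac{a_j^\top x^*}{\tilde y_j}\le\ln(w^\top Ax^*)\le\ln h(w)\le\frac{\ln\kappa_T(A,x^0)}{T}.
\]
The bounds on $\delta(x^t)$ and $\delta(\barx^t)$ follow from~\eqref{eq:avg}.

For part~\ref{item:lb}, apply Lemma~\ref{lem:converse} to a maximizer $w$ in~\eqref{eq:kappa}, scaled so that $h(w)=1$. The left-hand side of~\eqref{eq:converse} is then $\ln\kappa_T(A,x^0)$. The $s$-th term on the right is at most $3R\,\delta(x^s)+R\,\delta(x^T)\le4R\,\delta(x^s)$.
\end{proof}

\begin{remark}
Multiplying the gradients along the trajectory is the device used by Cohen, Cousins, Lee and Yang~\cite{CCLY19} and by Zhao~\cite{Zhao22}. They bound each coordinate of $x^T$ separately, which produces the factor $\ln n$. The proof above keeps the whole sum $\sum_ix_i^T=1$. The step in Corollary~\ref{cor:design} of passing to polynomials of degree $k$ and using an extremal ellipsoid there is taken from Barvinok's work on approximating norms and convex bodies~\cite{Barvinok03,Barvinok14}.
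\end{remark}

\section{Lower Bounds and the Minimax Rate}\label{sec:lower}

We now show that Corollary~\ref{cor:design} has the right order for every combination of $m\ge12$, $n$ and $t$.

\begin{theorem}\label{thm:minimax}
Let $m\ge12$, $n\ge2$ and $t\ge0$, and let $B$ and $\Lambda$ be as in~\eqref{eq:Lambda}. The following statements hold for $\calR_t(m,n)$, and also with $\barR_t(m,n)$ in its place.
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $c>0$ such that $c\Lambda/T\le\calR_t(m,n)\le\Lambda/T$.
\item Along any sequence of such triples $(m,n,t)$ with $n\to\infty$ and $\ln n/\ln B\to0$, we have $\calR_t(m,n)=(1-o(1))\ln(n)/T$.
\end{enumerate}
\end{theorem}

Fix $t$. We call a matrix \emph{$\eta$-hard} if its entries are positive, its column sums are equal, and for every starting point $x^0$ there is a weight vector $p$ such that
\[
\delta(x)\ge\eta\qquad\mbox{for all $x$ in the convex hull of }x^0,\ldots,x^t .
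\]
An $\eta$-hard matrix with at most $m$ rows and $n$ columns shows that both quantities in~\eqref{eq:minimax} are at least $\eta$. Dividing it by the common column sum changes neither the iterates nor the gaps, and yields a matrix of detection probabilities as in PET.

We give two constructions, one for $T\le m$ and one for $T>m$. Both depend on $t$, and we do not optimize the numerical constants. The first uses sets with small intersections.

\begin{lemma}\label{lem:sets}
Let $S_1,\ldots,S_N\subseteq[m]$ be sets of size $d\ge1$ with $|S_i\cap S_{i'}|\le\alpha d$ for $i\ne i'$. Let $1/N<\beta<1$ and $\lambda:=\ln(\beta N)/T$. Define $a_{ji}:=1$ if $j\in S_i$ and $a_{ji}:=\rme^{-\lambda}$ otherwise. Then $A$ is $\eta$-hard with $\eta=(1-\beta-\alpha\rme^{\lambda})\lambda$.
\end{lemma}

\begin{proof}
The entries are positive and the column sums are equal. Given $x^0$, choose $i_*$ with $x^0_{i_*}\le1/N$, and let $p$ be uniform on $S_{i_*}$. Then $f^*=f(e_{i_*})=0$. Since $a_j^\top x\ge\rme^{-\lambda}$ on $\Delta_N$, we have $\nabla_{i_*}f\le\rme^\lambda$. Hence every $x$ in the convex hull of $x^0,\ldots,x^t$ satisfies $x_{i_*}\le\rme^{\lambda t}/N=\beta\rme^{-\lambda}$. For such $x$, the AM-GM inequality gives
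\[
\rme^{f(x)}\le\frac1d\sum_{j\in S_{i_*}}a_j^\top x\le\rme^{-\lambda}+(1-\rme^{-\lambda})(x_{i_*}+\alpha)\le\rme^{-\lambda}\big(1+\lambda(\beta+\alpha\rme^\lambda)\big).
\]
Taking logarithms and using $\ln(1+z)\le z$ proves the claim.
\end{proof}

With $S_1=\{1\}$, $S_2=\{2\}$, $\alpha=0$ and $\beta=3/4$, the lemma gives
\begin{equation}
\min\{\calR_t(m,n),\barR_t(m,n)\}\ge\frac{\ln(3/2)}{4T}\ge\frac{1}{10T},\qquad\forall\,m,n\ge2. \label{eq:base}
\end{equation}
Larger families come from the standard random construction of combinatorial designs in the sense of Nisan and Wigderson~\cite{NW94}.

\begin{prop}[Many rows]\label{prop:rows}
Let $0<\beta\le1/8$, and let $N>1/\beta$ be an integer. If $m\ge27\beta^{-2}N^{2/T}\ln N$, then there is an $\eta$-hard $m\times N$ matrix with $\eta=(1-2\beta)\ln(\beta N)/T$.
\end{prop}

\begin{proof}
Let $\lambda:=\ln(\beta N)/T$, $\alpha:=\beta\rme^{-\lambda}$, $q:=\lceil\rme^2/\alpha\rceil$ and $d:=\lceil2\ln(N)/\alpha\rceil$. Then $q\le9/\alpha$, $d\le3\ln(N)/\alpha$ and $\alpha\ge\beta N^{-1/T}$, so $dq\le m$. Identify $[d]\times[q]$ with a subset of $[m]$, and let $S_1,\ldots,S_N$ be the graphs of independent uniformly random maps $[d]\to[q]$. For $i\ne i'$, the size of $S_i\cap S_{i'}$ is binomial with mean $d/q$. By the Chernoff bound, it is at least $\alpha d$ with probability at most
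\[
\big(\rme/(\alpha q)\big)^{\alpha d}\le\rme^{-\alpha d}\le N^{-2}.
\]
There are fewer than $N^2$ pairs, so some outcome satisfies the hypothesis of Lemma~\ref{lem:sets}.
\end{proof}

Proposition~\ref{prop:rows} applies only when $\ln N=O(m)$. Beyond this range, it is not enough to find a column with little initial mass. The iterates can move towards such a column through its neighbors, and the gap of the last iterate may become small long before the column itself gains mass. The second construction prevents this with two groups of columns. For each column, there are weights that make it optimal while the \emph{entire other group} is nearly tied for second place. Any starting point puts at least half of its mass on one group, and that group then holds back some column of the other.

\begin{prop}[Many iterations]\label{prop:iter}
Let $0<\beta\le1/8$, and let $N>1/\beta$ and $d\ge1$ be integers. If $T\ge10^6\beta^{-1}N^{4/d}\ln N$, then there is an $\eta$-hard $12d\times2N$ matrix with $\eta=(1-4\beta)\ln(\beta N)/T$. The weight vectors involved can be chosen with all entries at least $1/(24d)$.
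\end{prop}

\begin{proof}
Define
\[
\lambda:=\frac{\ln(\beta N)}{(1+2\beta)T},\qquad\gamma:=2\sqrt{\lambda/\beta},\qquad\rho:=\beta\gamma/4 .
\]
Then $\rho\gamma=\lambda$ and $2\rho^2=\beta\lambda/2$. The hypothesis on $T$ gives $\gamma\le N^{-2/d}/500$. In particular, $24\gamma\le1$, $\rho\le1/2$ and $\lambda\le\beta/4$.

\smallskip\noindent\emph{Step 1: the matrix.} A Euclidean ball of radius $r$ in $\bbR^d$ has volume at most $(2\pi\rme r^2/d)^{d/2}$. For $r^2=24\gamma d$, this is at most $(410\gamma)^{d/2}\le1/N$. The balls of radius $r$ around a maximal $r$-separated subset of $[0,1]^d$ cover the cube. Hence there is a set $U\subseteq[0,1]^d$ of $N$ points with
\begin{equation}
\norm{u-v}_2^2\ge24\gamma d\qquad\mbox{for all distinct }u,v\in U. \label{eq:sep}
\end{equation}
Let $\varphi(u):=(u_k,\,u_k^2,\,1)_{k\in[d]}\in[0,1]^{3d}$ and $D:=6d$. We index the columns by $i\in\{1,2\}\times U$, and refer to the first component of $i$ as its group. Put
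\[
z_{(1,u)}:=(\varphi(u),0),\qquad z_{(2,u)}:=(0,\varphi(u)),\qquad A_i:=(\one+\rho z_i,\ \one-\rho z_i),
\]
so that $z_i\in[0,1]^D$ and $A_i\in\bbR^{2D}$. All entries of $A$ are positive, and every column sums to $2D$.

\smallskip\noindent\emph{Step 2: the gradient.} Let $\theta\in[-1/2,1/2]^D$ and $p:=(\one+\theta,\one-\theta)/(2D)$. Then $p\in\Delta_{2D}$, and its entries are at least $1/(24d)$. For $x\in\Delta_{2N}$, let $\zeta:=\sum_ix_iz_i\in[0,1]^D$. Combining rows $k$ and $D+k$ in~\eqref{eq:MG} gives
\[
\nabla_if(x)=1+\frac{\rho}{D}\sum_{k=1}^D(z_{ik}-\zeta_k)\,\frac{\theta_k-\rho\zeta_k}{1-\rho^2\zeta_k^2}.
\]
Here $|z_{ik}-\zeta_k|\le1$, and the last fraction differs from $\theta_k$ by
\[
\frac{\rho\zeta_k\,|1-\theta_k\rho\zeta_k|}{1-\rho^2\zeta_k^2}\le\frac{\rho}{1-\rho}\le2\rho .
\]
With $c_i:=\theta^\top z_i/D$, we therefore have
\begin{equation}
\big|\nabla_if(x)-1-\rho\,(c_i-c^\top x)\big|\le2\rho^2=\beta\lambda/2,\qquad\forall\,i,\ \forall\,x\in\Delta_{2N}. \label{eq:lin}
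\end{equation}

\smallskip\noindent\emph{Step 3: the weights.} Let $x^0$ be given. By symmetry, we may assume that group 2 has initial mass at least $1/2$. Then some $i_*=(1,v)$ has $x^0_{i_*}\le1/(2N)$. Choose
\[
\theta:=\tfrac14\Big((2v_k,\,-1,\,24\gamma-v_k^2)_{k\in[d]},\ 0\Big)\in[-1/2,1/2]^D .
\]
Then $c_{(1,u)}=\gamma-\norm{u-v}_2^2/(24d)$ and $c_{(2,u)}=0$ for all $u\in U$. By~\eqref{eq:sep},
\begin{equation}
c_{i_*}=\gamma,\qquad c_i\le0\ \mbox{ for }i\ne i_*,\qquad c_i=0\ \mbox{ on group 2}. \label{eq:c}
\end{equation}

\smallskip\noindent\emph{Step 4: the coordinate $i_*$ stays small.} Fix $x\in\Delta_{2N}$ and let $g:=1-\rho\,c^\top x-\beta\lambda/2$. Since $c^\top x\le\gamma$, we have $g\ge1-2\lambda$. By~\eqref{eq:lin} and~\eqref{eq:c}, $\nabla_if(x)\ge g$ on group 2, whereas
\[
\nabla_{i_*}f(x)\le g+(1+\beta)\lambda\le g\Big(1+\frac{(1+\beta)\lambda}{1-2\lambda}\Big)\le g\,\rme^{(1+2\beta)\lambda}.
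\]
The last step uses $1+\beta\le(1+2\beta)(1-2\lambda)$, which holds as $\lambda\le\beta/4$. Thus the ratio of $x^s_{i_*}$ to the mass of group 2 grows by a factor of at most $\rme^{(1+2\beta)\lambda}$ per iteration. This ratio is at most $1/N$ initially, and it is always at least $x^s_{i_*}$. Consequently
\[
x^s_{i_*}\le\rme^{(1+2\beta)\lambda T}/N=\beta,\qquad0\le s\le t .
\]

\smallskip\noindent\emph{Step 5: the gap.} We have $\nabla_{i_*}f(e_{i_*})=1$. By~\eqref{eq:lin} and~\eqref{eq:c}, $\nabla_if(e_{i_*})\le1-(1-\beta/2)\lambda$ for $i\ne i_*$. For $x$ in the convex hull of $x^0,\ldots,x^t$, the concavity of $f$ now gives
\[
\delta(x)\ge f(e_{i_*})-f(x)\ge\nabla f(e_{i_*})^\top(e_{i_*}-x)\ge(1-\beta/2)(1-\beta)\lambda\ge(1-4\beta)\frac{\ln(\beta N)}{T}.\qedhere
\]
\end{proof}

The hypotheses of the two propositions have the same form, with the roles of $m$ and $T$ exchanged. This allows us to treat them together.

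\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds follow from Corollary~\ref{cor:design}(i), since $\Lambda\le\ln n$ and $\Lambda$ is non-decreasing in $m$ and $n$. For the lower bounds, let $0<\beta\le1/8$ and let $N$ be an integer with
\begin{equation}
1/\beta<N\le n/2\qquad\mbox{and}\qquad\ln N\le10^{-7}\beta^2\ln B. \label{eq:cond}
\end{equation}
We claim that
\begin{equation}
\min\{\calR_t(m,n),\barR_t(m,n)\}\ge(1-4\beta)\ln(\beta N)/T. \label{eq:claim}
\end{equation}
Put $\mu:=\min\{m,T\}$, $M:=\max\{m,T\}$ and $\xi:=2\rme M/\mu$. Then $B\le\binom{m+T}{\mu}\le\xi^\mu$, so $\ln N\le10^{-7}\beta^2\mu\ln\xi$. It follows that $N^{96/\mu}\le\sqrt\xi$. Since $\ln\xi\le\sqrt\xi$, we obtain
\[
10^6\beta^{-2}N^{96/\mu}\ln N\le\mu\xi/10\le M .
\]
If $T\le m$, this implies the hypothesis of Proposition~\ref{prop:rows}. If $T>m$, take $d:=\lfloor m/12\rfloor\ge m/24$. Then $4/d\le96/\mu$, and the hypothesis of Proposition~\ref{prop:iter} holds. In both cases~\eqref{eq:claim} follows.

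For part (i), let $\beta:=1/8$ and $c_1:=10^{-7}/64$. If $c_1\Lambda<\ln64$, then $\Lambda$ is bounded by an absolute constant and~\eqref{eq:base} suffices. Otherwise, $N:=\lfloor\rme^{c_1\Lambda}\rfloor\ge64$ satisfies~\eqref{eq:cond}, because $2N\le N^2\le\rme^\Lambda\le n$ and $\Lambda\le\ln B$. Since $\ln(N/8)\ge\frac12\ln N\ge c_1\Lambda/4$, the right-hand side of~\eqref{eq:claim} is at least $c_1\Lambda/(8T)$.

For part (ii), let $N:=\lfloor n/2\rfloor$ and $\beta:=\max\{1/\ln n,\ (10^7\ln n/\ln B)^{1/2}\}$. Then $\beta\to0$, condition~\eqref{eq:cond} eventually holds, and $\ln(\beta N)\ge\ln n-\ln\ln n-O(1)$. So~\eqref{eq:claim} gives the result.
\end{proof}

\begin{remark}\label{rmk:uniform}
The uniform point does not attain the minimax rate when $\ln n$ is much larger than $\ln B$. Let $n\ge3$ and $\lambda:=\ln(n/2)/T$, and let $A$ be the single row $(1,\rme^{-\lambda},\ldots,\rme^{-\lambda})$. From $x^0=\one/n$, the computation in Lemma~\ref{lem:sets} with $\alpha=0$ and $\beta=1/2$ gives $\delta(x^t)\ge\ln(n/2)/(2T)$.
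\end{remark}

\section{The Sharp Ergodic Rate for a Fixed Number of Rows}\label{sec:sharp}

When $m$ is fixed, Theorem~\ref{thm:minimax} places the change of regime at some power $n=T^{\Theta(m)}$. For the averaged iterate we can identify the power and the leading constant, for every $m\ge2$.

\begin{theorem}\label{thm:sharp}
For every $m\ge2$ there is a constant $C_m$ such that, for all $n\ge2$ and $T\ge3$,
\[
\min\Big\{\ln n,\ \frac{m-1}{2}\ln\frac{T}{\ln^2T}\Big\}-C_m\ \le\ T\,\barR_t(m,n)\ \le\ \min\Big\{\ln n,\ \frac{m-1}{2}\ln T+C_m\Big\}.
\]
The upper bound also holds for $T\calR_t(m,n)$.
\end{theorem}

In this section, the constants in $O(\cdot)$ depend only on $m$. The upper bound uses the following lemma. It adapts the polytope approximation of Dudley~\cite{Dudley74} and of Bronshtein and Ivanov~\cite{BI75}, and is proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
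For every $A\in\bbR_+^{m\times n}$ with nonzero rows and every $T\ge1$, there is an admissible $x^0$ with $\kappa_T(A,x^0)=O(T^{(m-1)/2})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound follows from Theorem~\ref{thm:kappa}\ref{item:ub}, applied to the uniform point and to the point in Lemma~\ref{lem:net}.

For the lower bound, we may assume that $T$ is large in terms of $m$, by increasing $C_m$. Put $\rho:=1/\ln T$ and $\sigma^2:=4m^{3/2}\ln^2(T)/T$, so that $\rho,\sigma\le1$. By comparing surface areas, the nonnegative part of the unit sphere in $\bbR^m$ contains at least $c_m\sigma^{-(m-1)}$ points at pairwise distance at least $\sigma$, for some $c_m>0$. Choose $N:=\min\{n,\lceil c_m\sigma^{-(m-1)}\rceil\}$ such points $z_1,\ldots,z_N$. For large $T$ we have $2\le N\le T^m$, and
\begin{equation}
\ln N\ge\min\Big\{\ln n,\ \frac{m-1}{2}\ln\frac{T}{\ln^2T}\Big\}-O(1). \label{eq:N}
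\end{equation}
Let $A_i:=\one+\rho z_i$. The entries of $A$ lie in $[1,1+\rho]$, so we may take $R=1+\rho$ in Lemma~\ref{lem:converse}.

Given $x^0$, choose $i_*$ with $x^0_{i_*}\le1/N$, and put $w:=z_{i_*}/(z_{i_*}^\top A_{i_*})$. Since $z_{i_*}^\top A_{i_*}\le\sqrt m+\rho\le2\sqrt m$, the numbers $b_i=w^\top A_i$ satisfy
\begin{equation}
1-b_i=\frac{\rho\,\norm{z_i-z_{i_*}}_2^2}{2\,z_{i_*}^\top A_{i_*}}\ge\frac{\rho\,\norm{z_i-z_{i_*}}_2^2}{4\sqrt m}. \label{eq:b}
\end{equation}
Thus $h(w)=b_{i_*}=1$, and we take $p$, $y^*$, $\ell$ and $\Psi$ as in Lemma~\ref{lem:converse}. For $i\ne i_*$, \eqref{eq:b} gives $1-b_i\ge m\ln(T)/T$, so $(b_i)^T\le T^{-m}\le1/N$. The left-hand side of~\eqref{eq:converse} is therefore at least $\ln(N/2)$.

Next we show that $\Psi$ is negligible compared with $\ell$. All entries of $Ax$ and $y^*$ are at least 1. By the second inequality in~\eqref{eq:psi}, the convexity of $\norm{\cdot}_2^2$, and~\eqref{eq:b},
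\[
\Psi(x)\le\norm{Ax-y^*}_2^2\le\rho^2\sum_ix_i\norm{z_i-z_{i_*}}_2^2\le4\sqrt m\,\rho\,\ell(x),\qquad\forall\,x\in\Delta_N .
\]
In particular, $\ell(x^T)\le\delta(x^T)\le\delta(x^s)\le(1+4\sqrt m)\,\ell(x^s)$ for $s\le t$. Hence the $s$-th term on the right of~\eqref{eq:converse} is at most $(1+O(\rho))\,\ell(x^s)$. Since $\ell$ is linear,
\[
T\,\delta(\barx^t)\ge T\,\ell(\barx^t)=\sum_{s=0}^t\ell(x^s)\ge\frac{\ln(N/2)}{1+O(\rho)}\ge\ln N-O(1),
\]
where the last step uses $\rho\ln N\le m$. Combining this with~\eqref{eq:N} finishes the proof.
\end{proof}

\begin{remark}
For the last iterate we have not determined the leading constant when $m$ is fixed and $n$ is unrestricted. Nor have we determined the order of $\calR_t(m,n)$ for $2\le m\le11$, where our results place it between $1/(10T)$ and $\Lambda/T$.
\end{remark}

\section{Complexity Comparison of MG and FW-LHB}\label{sec:comp}

The guarantee for FW-LHB depends on the smallest weight $p_{\min}$, and the comparison in~\cite[Section~4]{Zhao21} assumes equal weights. In our setting $p$ must be allowed to vary, so we consider \emph{balanced} weights, meaning $p_{\min}\ge1/(2m)$. An iteration of either method costs $O(mn)$ arithmetic operations. We compare iteration counts, and do not charge either method for computing its starting point.

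The function $-f/p_{\min}$ is the composition of $A$ with a logarithmically-homogeneous self-concordant barrier of parameter $\vartheta=1/p_{\min}\le2m$. Zhao and Freund~\cite{ZF} show that FW-LHB reduces the gap of such a function from $\delta_0$ to $\bar\varepsilon$ in $O\big((\delta_0+\vartheta)\ln(2+\delta_0)+\vartheta^2/\bar\varepsilon\big)$ iterations. Here $\bar\varepsilon=\vartheta\varepsilon$, and Corollary~\ref{cor:design}(i) with $t=0$ provides a starting point with $\delta_0\le\vartheta\ln m$. So FW-LHB reaches $\delta(x)\le\varepsilon$ in $O(m\ln^2m+m/\varepsilon)$ iterations.

For the MG method, let $t^*(m,n,\varepsilon)$ be the least $t$ with the following property: every matrix with at most $m$ rows and $n$ columns has an admissible starting point from which $\delta(x^t)\le\varepsilon$ for all balanced $p$.

\begin{prop}\label{prop:comp}
There is an absolute constant $\varepsilon_0>0$ such that, for all $m\ge12$, $n\ge128$ and $0<\varepsilon\le\varepsilon_0$,
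\[
t^*(m,n,\varepsilon)=\Theta\left(\frac{\min\{\ln n,\ m\ln(1/\varepsilon)\}}{\varepsilon}\right).
\]
\end{prop}

\begin{proof}
We have $\Lambda\le\ln n$, and $\Lambda\le m\ln(2\rme T/m)$ for $T\ge m$. For small $\varepsilon$, it follows that $\Lambda/T\le\varepsilon$ as soon as $T\ge\ln(n)/\varepsilon$ or $T\ge4m\ln(1/\varepsilon)/\varepsilon$. Corollary~\ref{cor:design}(i) then gives the upper bound.

For the lower bound, let
\[
d:=\lfloor m/12\rfloor,\qquad N:=\min\big\{\lfloor n/2\rfloor,\ \lfloor\varepsilon^{-d/8}\rfloor\big\},\qquad T:=\lfloor\ln(N)/(5\varepsilon)\rfloor .
\]
If $\varepsilon_0$ is small enough, then $N\ge64$ and $T\ge8\cdot10^6\varepsilon^{-1/2}\ln N\ge8\cdot10^6N^{4/d}\ln N$. Apply Proposition~\ref{prop:iter} with $\beta=1/8$. For every starting point it provides balanced weights such that
\[
\delta(x^s)\ge\frac{\ln(N/8)}{2T}\ge\frac{\ln N}{4T}>\varepsilon,\qquad0\le s<T .
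\]
Hence $t^*(m,n,\varepsilon)\ge T$, and $\ln N$ has the order of $\min\{\ln n,\,m\ln(1/\varepsilon)\}$.
\end{proof}

\begin{table}[ht]\centering\renewcommand{\arraystretch}{1.5}
\caption{Worst-case number of iterations needed to reach $\delta(x^t)\le\varepsilon$ with balanced weights, for $m\ge12$, $n\ge128$ and $\varepsilon\le\varepsilon_0$.}\label{tab:comp}
\begin{tabular}{|l|c|l|}\hline
MG, uniform starting point & $\Theta(\ln(n)/\varepsilon)$ & \cite{Zhao21} and Remark~\ref{rmk:uniform}\\\hline
MG, best $A$-dependent starting point & $\Theta(\min\{\ln n,\,m\ln(1/\varepsilon)\}/\varepsilon)$ & Proposition~\ref{prop:comp}\\\hline
FW-LHB, $A$-dependent starting point & $O(m\ln^2m+m/\varepsilon)$ & \cite{ZF}\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:comp} collects these bounds. A starting point adapted to $A$ gives the MG method an iteration bound that is independent of $n$, and within a factor $O(\ln(1/\varepsilon))$ of the bound for FW-LHB. That factor cannot be removed. If $\ln(n)/m\to\infty$ and $\varepsilon\ln^2m\to0$, then the ratio of $t^*(m,n,\varepsilon)$ to the worst-case iteration count of FW-LHB tends to infinity. Thus the restriction in~\cite{Zhao21} that $n$ be at most exponential in $m$ is a limitation of the MG method itself, for every rule that chooses the starting point without seeing the weights.

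\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

The argument of projecting a net from an enclosing sphere is that of~\cite{Dudley74,BI75}. Rescaling the rows of $A$ does not change $\kappa_T$, so assume that the largest entry of each row is 1. Let $K\subseteq[0,1]^m$ be the convex hull of the columns, and let $\Pi$ be the Euclidean projection onto $K$. Let $S$ be the sphere of radius $\sqrt m+1$ about the origin. Put $r^2:=2/(T\sqrt m)$, and let $Q\subseteq S$ be an $r$-net of $S$ with $|Q|=O(T^{(m-1)/2})$. For each $q\in Q$, choose $x(q)\in\Delta_n$ with $Ax(q)=\Pi(q)$. Let $x^0$ be the average of the points $x(q)$.

Let $w\in\bbR^m_+$ be a unit vector. Then $h(w)\ge\max_jw_j\ge1/\sqrt m$. Choose $y\in K$ with $w^\top y=h(w)$. Since $\norm{y}_2\le\sqrt m$, there is $\tau\ge1$ such that $z:=y+\tau w\in S$. Choose $q\in Q$ with $\norm{z-q}_2\le r$, and let $y':=\Pi(q)$. The projection satisfies $(q-y')^\top(y-y')\le0$, so
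\[
\tau\,w^\top(y-y')\le\big((z-y)-(q-y')\big)^\top(y-y')=(z-q)^\top(y-y')-\norm{y-y'}_2^2\le r^2/4 .
\]
Therefore $w^\top y'\ge h(w)-1/(2T\sqrt m)\ge(1-1/(2T))\,h(w)$. By the inequalities of Jensen and Bernoulli,
\[
\sum_ix_i^0\,(w^\top A_i)^T\ge\frac{1}{|Q|}\sum_ix_i(q)\,(w^\top A_i)^T\ge\frac{(w^\top y')^T}{|Q|}\ge\frac{h(w)^T}{2|Q|}.
\]
Hence $x^0$ is admissible and $\kappa_T(A,x^0)\le2|Q|$. \qed

\end{document}
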